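# Sensitivity analysis from a single sample, below the smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over Hölder classes, a Sobol' index of order $d$ cannot be estimated at rate $\sqrt n$ from one i.i.d. sample if the regression function has fewer than $d/4$ derivatives. We show that this threshold disappears for almost every model drawn from the usual priors of computer experiments, even when the prior is unknown. We construct one estimator that is asymptotically normal and efficient, in every dimension, for almost every path of a large class of random fields. The class contains Matérn covariances of any smoothness $\nu>0$, their sums and products, and trends with jumps and cusps. The inputs may be dependent, with an unknown positive analytic density. The estimator combines correlation ratios over sparse grids and then removes the bias by an extrapolation whose weights are learned from the data.

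## 1 Introduction

Let $V=(V_1,\dots,V_p)$ be the random input of a model $Y=G(V)$, and let $X$ collect $d$ of its coordinates. We want to estimate
$$S^X=\frac{\operatorname{Var}(\mathbb E[Y|X])}{\operatorname{Var}(Y)}$$
from $n$ independent copies of $(X,Y)$. This is Pearson's squared correlation ratio, known in sensitivity analysis as the closed Sobol' index. Total indices and Shapley effects are computed from it. The only difficult term is $T=\mathbb E[m(X)^2]$, where $m(x)=\mathbb E[Y|X=x]$.

Pick-Freeze estimators converge at rate $\sqrt n$ under moment conditions alone [13], but they need a special design. Estimators that use an ordinary sample have so far needed smoothness that grows with $d$. Da Veiga, Gamboa, Klein, Lagnoux and Prieur [7], building on Doksum and Samarov [10], obtain efficiency when $m$ and the density of $X$ are of class $\mathcal C^\alpha$ with $\alpha>d/2$. Dette and Han [9] allow any regression estimator with error $o_{\mathbb P}(n^{-1/4})$. Higher-order influence functions lower the requirement to $\alpha>d/4$ [16, 18]. Below $d/4$, the minimax rate is slower than $\sqrt n$ [2, 5, 18].

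The aim of [7] is to bring the dimension-free rate of Pick-Freeze to given data, and these lower bounds seem to limit how far that can go. We show that one can go much further. The fine scales of a rough model cannot be recovered from the data. For a typical rough model, however, their total contribution to $T$ can be predicted from the coarser scales, with error $o_{\mathbb P}(n^{-1/2})$.

Our main result, Theorem 4.1, gives one estimator that is efficient for almost every $G$ drawn from any random field whose mean and covariance are given by formulas, in the sense of Section 2.2. The covariance may be singular wherever its two arguments share a coordinate. The smoothness of $G$ may be arbitrarily close to zero, and $d$ is arbitrary. The estimator uses no knowledge of the mean, the covariance, the smoothness or the input density. It is also efficient under the smoothness assumptions of [7], and under weaker ones. To our knowledge, no estimator was known to be efficient on such a class of rough models.

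The construction has three steps.

1. We combine correlation ratios on all anisotropic grids with cells of volume at least $\varepsilon$, as in the sparse grid method [12, 21]. Up to negligible terms, the result is the efficient oracle minus a bias $b(\varepsilon)$.
2. We prove that, almost surely, $b(\varepsilon)$ is a finite sum of terms $c\,\varepsilon^\beta\log^k\varepsilon$, up to $O(\varepsilon^{1/2+\eta})$ for some $\eta>0$. The expansion of its mean comes from a theorem of Cluckers, Comte, Rolin and Servi [6]. Its fluctuation is small because it averages about $1/\varepsilon$ weakly correlated terms, as for quadratic variations of Gaussian fields [1]. At $\varepsilon\approx1/n$ the remainder is negligible, whatever the roughness.
3. We cancel these terms by a linear program, without estimating their exponents. This step is related to nonlinear sequence acceleration [19, 20]. Its analysis uses the commutation argument from adaptive filtering [14].

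Section 2 states the assumptions and Section 3 constructs the estimator. Section 4 contains the limit theorems, which Section 5 compares with earlier work. All proofs are in Appendix A.

## 2 Setting

### 2.1 Model and purpose

We observe an i.i.d. sample $(X_i,Y_i)_{i\le n}$ with law $P$ and empirical measure $\mathbb P_n$. Put
$$\psi(x,y)=(2y-m(x))\,m(x),\qquad T_n^*=\mathbb P_n\psi .$$
In the nonparametric model for $(X,Y)$, the efficient influence function of $T$ is $\psi-T$ [10, 15]. As in [7], an estimator is therefore *efficient* at $P$ if it equals $T_n^*+o_{\mathbb P}(n^{-1/2})$; see [23, Lemma 25.23].

A prior $\Pi$ on $G$ serves only to give a meaning to "almost every model". The model is drawn once and then fixed. The symbols $\mathbb E$ and $\mathbb P$ refer to the sample, and $E_\Pi$ refers to the prior.

### 2.2 Notation and assumptions

The norm $\|\cdot\|_2$ refers to Lebesgue measure, and functions on a cube are extended by zero. For $u\subset\{1,\dots,d\}$, $\mathbf 1_u$ is the indicator vector of $u$, and $\mathbf 1_k=\mathbf 1_{\{k\}}$. The letters $c$ and $C$ denote positive constants whose values may change.

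**(A1)** $X$ has a density $f$ on $[0,1]^d$ with $c\le f\le C$, and $\mathbb E[Y^2|X]\le C$.

Set $g=fm$. The next assumption asks for some positive Sobolev regularity, however small.

**(A2)** For some $\delta\in(0,1/2)$, both $|f|_\delta$ and $|g|_\delta$ are finite, where
$$|\phi|_\delta^2=\sum_{k=1}^d\int_{-1}^1\|\phi(\cdot+s\mathbf 1_k)-\phi\|_2^2\,\frac{ds}{|s|^{1+2\delta}} .$$

For $x,y\in[0,1]^d$, the *mixed increment* of $\phi$ in the directions $u$ is
$$\Delta_u\phi(x,y)=\sum_{u'\subset u}(-1)^{|u'|}\phi(y_{u'},x_{\sim u'}),$$
where $(y_{u'},x_{\sim u'})$ takes its coordinates in $u'$ from $y$ and the others from $x$. For $\beta\in(0,1]$, we write $\phi\in\mathcal M^\beta$ if $|\Delta_u\phi(x,y)|\le C\prod_{k\in u}|x_k-y_k|^\beta$ for all $u,x,y$, including $u=\emptyset$. This class is an algebra. It contains $\mathcal C^{\beta d}([0,1]^d)$; see Appendix A.3.

**Functions given by formulas.** A function is *globally subanalytic* if it is definable in the real field with restricted analytic functions. Examples are the functions computed by finitely many arithmetic operations, rational powers, comparisons, branchings, and calls to analytic functions on compact boxes inside their domains.

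A function is *power-constructible* if it belongs to the real algebra generated by the functions $\phi^a$ and $\log\phi$, where $\phi$ is positive and globally subanalytic and $a\in\mathbb R$ [6, Definition 2.2]. This algebra contains all globally subanalytic functions. It is stable under composition on the right with globally subanalytic maps. We use two facts.

**(F1)** [6, Theorem 2.4]. If $\phi(x,y)$ is power-constructible and integrable in $y$ for each $x$, then $x\mapsto\int\phi(x,y)\,dy$ is power-constructible.

**(F2)** If $\phi$ is power-constructible on $(0,1)$ and tends to $0$ at $0$, then
$$\phi(\varepsilon)=\sum_{i=1}^Ic_i\,\varepsilon^{\beta_i}\log^{k_i}\varepsilon+O(\varepsilon)\qquad(\varepsilon\to0),$$
with $I$ finite, $\beta_i>0$ and $k_i\in\mathbb N=\{0,1,\dots\}$.

Indeed, a globally subanalytic function of one variable has a convergent Puiseux expansion at $0$ [11]. Taking powers, logarithms, sums and products gives such a formula with real $\beta_i$. The zero limit rules out $\beta_i\le0$.

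Our main result concerns the following models.

**(B1)** $V$ has a density $f_V$ on $[0,1]^p$ that extends to a positive analytic function on a neighborhood of the cube.

**(B2)** Under $\Pi$, $G$ is a measurable random field with bounded paths. Its mean $G_0$ and covariance $\Sigma$ are bounded and power-constructible. The field is Gaussian or, more generally, $G=G_0+\sum_i\xi_i\phi_i$ in $L^2(\Pi\otimes dv)$, where the $\phi_i$ are deterministic and the $\xi_i$ are independent and standardized, with uniformly bounded fourth moments.

**(B3)** For each $v'$, the function $\Sigma(\cdot,v')$ is of class $\mathcal C^p$ on $\{v\in(0,1)^p:v_k\ne v_k'\text{ for all }k\}$. On this set, with $C$ independent of $v'$,
$$\Big|\Big(\prod_{k\in u}\frac{\partial}{\partial v_k}\Big)\Sigma(v,v')\Big|\le C\prod_{k\in u}\frac1{|v_k-v_k'|}\qquad\text{for all }u\subset\{1,\dots,p\}.$$

**Example 2.1.**

(a) Take $\Sigma=0$. Every bounded power-constructible code is covered, whatever its jumps, kinks and cusps.

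(b) Take a Matérn covariance $\Sigma=F(r)$, with $r=|A(v_w-v'_w)|$ and $F(r)\propto r^\nu K_\nu(r)$. Here $w$ is any group of inputs, $A$ is invertible and $\nu>0$ is arbitrary. One has $F(r)=F_1(r^2)+r^{2\nu}F_2(r^2)$ with $F_1,F_2$ entire, with an extra factor $\log r$ in the second term when $\nu$ is an integer. So $\Sigma$ is power-constructible. Its derivatives of order $i$ are $O(r^{-i})$, which gives (B3). The same holds for $F(r)=\exp(-r^\gamma)$ with rational $\gamma\in(0,2]$. The Brownian sheet also qualifies.

(c) Power-constructibility and (B3) are preserved by sums, by products, and by multiplication by $a(v)a(v')$ with $a$ analytic near the cube. The covariances obtained in this way from (b) are Hölder continuous, so the centered Gaussian fields have continuous versions. This gives tensor-product, additive and nonstationary models. Any trend from (a) may be added.

## 3 Estimation procedure and preliminary results

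### 3.1 A sparse combination of correlation ratios

Let $\theta=(\lambda,t)\in(1/2,1]^d\times[0,1)^d$, with the probability measure
$$d\theta=\prod_{k=1}^d\frac{d\lambda_k\,dt_k}{\lambda_k\log2}.$$
For $j\in\mathbb N^d$, put
$$h_k=\lambda_k2^{-j_k},\qquad [h]_u=\prod_{k\in u}h_k,\qquad [h]=\prod_{k=1}^dh_k .$$

In direction $k$, cut $[0,1]$ at the points of $(\lambda_kt_k+h_k\mathbb Z)\cap[h_k,1-h_k]$. The resulting intervals have lengths in $[h_k,3h_k]$. They are nested as $j_k$ grows, and there is no cut when $j_k=0$. Let $\mathcal Q_j$ be the product partition. The dependence on $\theta$ is left implicit, and no constant below depends on $\theta$ or $j$.

Let $P^k_{j_k}$ be the operator that averages over these intervals in direction $k$, and let $P_j=\prod_kP^k_{j_k}$. The mean of $Y$ on the box containing $x$ is $m_j(x)=P_jg(x)/P_jf(x)$. Set
$$e_j=\mathbb E[m_j(X)^2]=\int\frac{(P_jg)^2}{P_jf},\qquad \widehat e_j=\frac1n\sum_{i=1}^nY_i\,\overline Y_{j,i}.$$
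Here $\overline Y_{j,i}$ is the average of the other outputs whose inputs lie in the same box as $X_i$. It is $0$ if there are none.

Extend any array $(z_j)$ by zero outside $\mathbb N^d$. Write $\nabla_kz_j=z_j-z_{j-\mathbf 1_k}$, $\nabla_u=\prod_{k\in u}\nabla_k$ and $\nabla=\nabla_{\{1,\dots,d\}}$. Define
$$\widehat T(\varepsilon)=\int\sum_{j:[h]\ge\varepsilon}\nabla\widehat e_j\,d\theta,\qquad T(\varepsilon)=\int\sum_{j:[h]\ge\varepsilon}\nabla e_j\,d\theta,\qquad b(\varepsilon)=T-T(\varepsilon).$$

**Lemma 3.1.** *Under (A1) and (A2),*
$$b(\varepsilon)=\int\sum_{j:[h]<\varepsilon}\nabla e_j\,d\theta,\tag{1}$$
*with absolute convergence. Moreover, for $n\ge3$ and $(\log n)^2/n\le\varepsilon\le1$,*
$$\mathbb E\big|\widehat T(\varepsilon)-T_n^*+b(\varepsilon)\big|\le\frac C{\sqrt n}\Big(\varepsilon^{\delta/(2d)}+\frac{(\log n)^d}{\sqrt{n\varepsilon}}\Big).\tag{2}$$

With dependent inputs, the conditional expectations associated with different grids do not commute. The next identity nevertheless expresses the bias through orthogonal projections.

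**Lemma 3.2.** *Assume (A1) and $f\in\mathcal M^\beta$. Fix $j$ and let $J=\{k:j_k\ge1\}$. For $u\subset J$, define the orthogonal projection*
$$D_{j,u}=\prod_{k\in u}\big(P^k_{j_k}-P^k_{j_k-1}\big)\prod_{k\notin u}P^k_{j_k}.$$
*There are functions $w_{j,u}$, depending on $f$ but not on $m$, such that*
$$\nabla e_j=\sum_{u\subset J}\int w_{j,u}\,(D_{j,u}g)^2,\qquad\|w_{j,u}\|_\infty\le C[h]_{J\setminus u}^\beta .\tag{3}$$

For a rough model, $b(1/n)$ can be much larger than $n^{-1/2}$. The central fact is that this bias has a rigid form.

**Proposition 3.3.** *Assume (B1)–(B3), and let $X$ be any group of inputs. There are nonrandom $\eta>0$, $I<\infty$, $c_i\in\mathbb R$, $\beta_i>0$ and $k_i\in\mathbb N$ such that, for $\Pi$-almost every $G$, assumptions (A1) and (A2) hold and*
$$b(\varepsilon)=\sum_{i=1}^Ic_i\,\varepsilon^{\beta_i}\log^{k_i}\varepsilon+O(\varepsilon^{1/2+\eta})\qquad(\varepsilon\to0).\tag{4}$$

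### 3.2 Extrapolation with unknown exponents

A high-order kernel cancels known integer powers of the bandwidth. In (4), the powers are unknown real numbers, and their number is also unknown. We let the data choose the cancelling weights. Set
$$L=\lceil\sqrt{\log n}\,\rceil,\qquad\varepsilon_n=\frac{(\log n)^{2d+4}}n,\qquad z_l=\widehat T(2^l\varepsilon_n)\quad(0\le l\le2L).$$
Let $\mathcal W_L$ be the set of $a\in\mathbb R^{L+1}$ with $\sum_{l=0}^La_l=1$ and $\sum_{l=0}^L|a_l|\le L$. For $0\le k\le L$, write $(a\star z)_k=\sum_{l=0}^La_lz_{k+l}$.

We choose the weights that make the corrected estimates vary least with the resolution:
$$\widehat a\in\operatorname*{argmin}_{a\in\mathcal W_L}\ \max_{0\le k\le L}\big|(a\star z)_k-(a\star z)_0\big|,\qquad\widehat T_n=(\widehat a\star z)_0.\tag{5}$$
This is a linear program. Ties are broken by least Euclidean norm.

**Lemma 3.4.** *For every $\tau\in\mathbb R$ and every $a\in\mathcal W_L$,*
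$$|\widehat T_n-\tau|\le3L\max_{0\le k\le L}|(a\star z)_k-\tau| .$$

It is therefore enough that suitable weights exist, which is our last assumption.

**(A3)** There are $\eta>0$ and reals $a_0^*,\dots,a_r^*$ with sum $1$ such that
$$\Big|\sum_{l=0}^ra_l^*\,b(2^l\varepsilon)\Big|\le C\varepsilon^{1/2+\eta}\qquad\text{for }0<\varepsilon\le2^{-r}.$$

## 4 Central limit theorems

**Theorem 4.1 (Central limit theorem and efficiency).** *The estimator (5) satisfies*
$$\sqrt n\,\mathbb E|\widehat T_n-T_n^*|=O(1/\log n)\tag{6}$$
*in each of the following situations.*

*(i) Under (B1)–(B3), for $\Pi$-almost every $G$ and every group $X$ of inputs.*

*(ii) Under (A1), if $f\in\mathcal M^\beta$ with $\beta>1/2$ and $m\in\mathcal M^\gamma$ with $\gamma>1/4$. This includes $f\in\mathcal C^\alpha$ and $m\in\mathcal C^s$ with $\alpha>d/2$ and $s>d/4$.*

*(iii) More generally, under (A1)–(A3). The bound is then uniform over laws with the same $c,C,\delta,\eta$ and a common bound on $|f|_\delta$, $|g|_\delta$, $r$ and $\sum_l|a_l^*|$.*

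*In each case $\widehat T_n$ is efficient, and*
$$\sqrt n\,(\widehat T_n-T)\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,\operatorname{Var}((2Y-m(X))m(X))\big).$$

Since $\widehat T_n$ does not depend on $\Pi$, part (i) extends to any mixture of such priors. Assumptions (A2) and (A3) involve only $f$ and $m$. Part (i) therefore also covers stochastic codes with $\mathbb E[Y|V]=G(V)$ and bounded $\operatorname{Var}(Y|V)$.

For a nonempty $U\subsetneq\{1,\dots,p\}$, let $m^U$, $S^U$ and $\widehat T_n^U$ correspond to $X=V_U$. Put
$$\widehat S_n^U=\frac{\widehat T_n^U-(\mathbb P_nY)^2}{\mathbb P_nY^2-(\mathbb P_nY)^2},\qquad\chi^U=\frac{(1-S^U)(Y-\mathbb EY)^2-(Y-m^U(V_U))^2}{\operatorname{Var}(Y)} .$$

**Corollary 4.2 (All indices from one sample).** *Assume (B1)–(B3) and $Y=G(V)$. For $\Pi$-almost every $G$ with $\operatorname{Var}(Y)>0$, the vector $(\widehat S_n^U)_U$ satisfies*
$$\sqrt n\,(\widehat S_n^U-S^U)_U\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,(\mathbb E[\chi^U\chi^{U'}])_{U,U'}\big).$$
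*Each $\widehat S_n^U$ is efficient for a sample of $(V_U,Y)$, and the limiting covariance can be estimated consistently.*

Total indices and Shapley effects are affine functions of $(S^U)_U$. They inherit the central limit theorem, and asymptotic confidence intervals whenever their limiting variance is positive.

The exponent $1/2$ in (A3) cannot be lowered.

**Proposition 4.3.** *Let $0<\rho<1/2$. There is a class of laws satisfying (A1), (A2) and $|b(\varepsilon)|\le C\varepsilon^\rho$ with common constants, over which $\sqrt n\,\inf_{\widetilde T}\sup_P\mathbb E|\widetilde T-T|\to\infty$. The infimum is over all estimators.*

**Remark 4.4.** The conclusion of Theorem 4.1(i) survives the addition to $m$ of any $m_1\in\mathcal M^\beta$ with $\beta>1/2$, which need not be given by a formula. Indeed, (A1) and (A2) persist. By (3) and (10) below, $\nabla e_j$ changes by $O([h]^\beta)$, so (A3) persists by (7).

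**Remark 4.5.** Since $|\widehat e_j|\le\mathbb P_nY^2$, replacing the integral over $\theta$ by an average over $n^2$ independent draws adds only $O((\log n)^d/n)$ to (2). For fixed $d$, the estimator is thus computable in polynomial time. The values of $L$ and $\varepsilon_n$ were chosen to keep the proofs short, and we make no claim about accuracy at moderate sample sizes.

## 5 Comparison with existing methods

**One-step estimators.** The estimators of [7, 9, 10] replace $m$ in $T_n^*$ by an estimate $\widehat m$. With sample splitting, their conditional bias is exactly $-\int(\widehat m-m)^2f$.

Take uniform inputs and $G(V)=W(X)+G_0(V)$, where $W$ is a Gaussian Matérn field of smoothness $\nu$. Its covariance eigenvalues are of order $i^{-1-2\nu/d}$. Any reconstruction from $n$ values has an average squared error at least equal to the sum of the eigenvalues beyond the $n$-th, which is of order $n^{-2\nu/d}$; see [17]. If $\nu<d/4$, no regression method makes the average bias $O(n^{-1/2})$. For the exponential covariance, this happens as soon as $d\ge3$. Theorem 4.1(i) holds for all $\nu$ and $d$.

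**Nearest neighbors and higher-order influence functions.** The bias of the nearest-neighbor estimator of [8] is shown to be negligible for $d\le3$ under Lipschitz conditions. The estimators of [16] are efficient for smoothness above $d/4$. In that range they need no smoothness of $f$, so they assume less about the inputs than Theorem 4.1(ii). Their guarantees do not cover the preceding example when $\nu<d/4$. There is no conflict with the minimax lower bounds, which concern entire Hölder balls.

**Nugget estimation.** The residual variance $\mathbb EY^2-T$ plays the role of the nugget in spatial statistics. Likelihood theory at rate $\sqrt n$ is available for parametric Gaussian models with a constant nugget [22], and recent work allows unknown smoothness in every dimension [24]. Here the covariance and the discontinuous trend range over infinite-dimensional classes and are never fitted. The residual $Y-m(X)$ is produced by the other inputs, so it is in general heteroscedastic and non-Gaussian.

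**Extrapolation.** Weighted combinations that cancel bias terms of known orders are standard in functional estimation; see [3]. In [4], the bias is assumed to behave like an unknown power, and this is used to select a smoothing parameter. We prove that a full expansion holds and cancel it to the accuracy needed for efficiency.

**What remains open.** Theorem 4.1(i) needs an analytic input density. Assumption (B3) excludes rough random ridge functions such as $W(V_1+\dots+V_p)$. We do not know how far these two restrictions can be relaxed.

## Appendix A. Proof of the results

Since $[h]\le2^{-(j_1+\dots+j_d)}$, we have, for $0<a'<a$,
$$\sum_{j:[h]<\varepsilon}[h]^a\le\varepsilon^{a'}\sum_j[h]^{a-a'}\le C\varepsilon^{a'}.\tag{7}$$
Also, $h_k>1/2$ exactly when $j_k=0$. Hence $[h]\le[h]_J\le2^d[h]$.

### A.1 Proof of the lemmas of Section 3.1

*Proof of Lemma 3.1.* Jensen's inequality on each interval gives
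$$\|\phi-P^k_{j_k}\phi\|_2^2\le\frac1{h_k}\int_{|s|\le\min(3h_k,1)}\|\phi(\cdot+s\mathbf 1_k)-\phi\|_2^2\,ds\le Ch_k^{2\delta}|\phi|_\delta^2.\tag{8}$$

Put $\psi_j(x,y)=(2y-m_j(x))m_j(x)$, so that $P\psi_j=e_j$. We have
$$m_j-m_{j'}=\frac{(P_j-P_{j'})g-m_{j'}(P_j-P_{j'})f}{P_jf},\qquad\psi_j-\psi_{j'}=(m_j-m_{j'})(2y-m_j-m_{j'}).$$
By (A1), (A2) and (8), it follows that $\|\nabla_k\psi_j\|_{L^2(P)}\le Ch_k^\delta$ whenever $j_k\ge1$. The same identities, with $P_{j'}$ replaced by the identity operator, show that $\psi_{(N,\dots,N)}\to\psi$ in $L^2(P)$.

For $j\ne0$, choose the direction $k$ with the smallest $h_k$. Then $j_k\ge1$ and $h_k\le[h]^{1/d}$. Expanding the other $d-1$ differences gives
$$\|\nabla\psi_j\|_{L^2(P)}\le C[h]^{\delta/d}.$$
This bound is trivial for $j=0$. The sum of $\nabla\psi_j$ over $\{0,\dots,N\}^d$ telescopes to $\psi_{(N,\dots,N)}$. Thus $\psi=\sum_j\nabla\psi_j$, absolutely in $L^2(P)$. Taking expectations proves (1).

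Let $\psi^\varepsilon=\int\sum_{[h]\ge\varepsilon}\nabla\psi_j\,d\theta$. Then $P(\psi-\psi^\varepsilon)=b(\varepsilon)$, and (7) gives $\|\psi-\psi^\varepsilon\|_{L^2(P)}\le C\varepsilon^{\delta/(2d)}$. Therefore
$$\mathbb E|\mathbb P_n\psi^\varepsilon-T_n^*+b(\varepsilon)|\le Cn^{-1/2}\varepsilon^{\delta/(2d)}.\tag{9}$$

It remains to compare $\widehat e_j$ with $\mathbb P_n\psi_j$. Let $\zeta_i=Y_i-m_j(X_i)$. If a box $Q$ contains $N_Q\ge2$ observations, then, with sums running over these observations,
$$\frac1{N_Q-1}\sum_{i\ne i'}Y_iY_{i'}=\sum_i\psi_j(X_i,Y_i)+R_Q,\qquad R_Q=\frac1{N_Q-1}\sum_{i\ne i'}\zeta_i\zeta_{i'}.$$
Conditionally on the box of each observation, the $R_Q$ are independent and centered. Their variances are
$$\frac{2N_Q}{N_Q-1}\operatorname{Var}(Y|X\in Q)^2\le C.$$
There are at most $1/[h]$ boxes. Given $(X_i,Y_i)$, observation $i$ is alone in its box with probability at most $e^{-c(n-1)[h]}$. Hence
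$$\mathbb E|\widehat e_j-\mathbb P_n\psi_j|\le\frac C{n\sqrt{[h]}}+Ce^{-c(n-1)[h]}.$$
For $[h]\ge\varepsilon\ge(\log n)^2/n$, this is at most $C/(n\sqrt\varepsilon)$. For each $\theta$, the sum defining $\widehat T(\varepsilon)$ has at most $C(\log n)^d$ terms $\pm\widehat e_j$, all with $[h]\ge\varepsilon$. Together with (9), this proves (2). ∎

*Proof of Lemma 3.2.* Fix $x$ and $u\subset J$. Let $\xi$ and $\xi'$ be independent and uniform on the boxes of $\mathcal Q_j$ and $\mathcal Q_{j-\mathbf 1_u}$ that contain $x$. Then $D_{j,u}\phi(x)=\nabla_uP_j\phi(x)$ is the expectation of $\Delta_u\phi(\xi,\xi')$. For $k\in u$, the points $x_k,\xi_k,\xi_k'$ lie in an interval of length at most $6h_k$. Hence
$$\|D_{j,u}\phi\|_\infty\le C[h]_u^\beta\qquad\text{for }\phi\in\mathcal M^\beta.\tag{10}$$

We use the discrete Leibniz rule
$$\nabla_u(\omega q)_j=\sum_{u'\subset u}(\nabla_{u\setminus u'}\omega)_{j-\mathbf 1_{u'}}\,\nabla_{u'}q_j,\tag{11}$$
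with $\omega_j=1/P_jf$.

First take $q_j=P_jf$. For $\emptyset\ne u\subset J$, the left side of (11) vanishes. The term $u'=\emptyset$ is $(\nabla_u\omega_j)P_jf$, and $P_jf\ge c$. By (10) and induction on $|u|$, we get $\|\nabla_u\omega_j\|_\infty\le C[h]_u^\beta$.

Next take $q_j=(P_jg)^2$. Since $\nabla e_j=\nabla_Je_j$, rule (11) gives
$$\nabla e_j=\sum_{u\subset J}\int w_{j,u}\nabla_uq_j,\qquad w_{j,u}=(\nabla_{J\setminus u}\omega)_{j-\mathbf 1_u}.$$
The function $w=w_{j,u}$ satisfies the stated bound and is constant on the boxes of $\mathcal Q_{j-\mathbf 1_u}$. Multiplication by $w$ therefore commutes with $P_{j-\mathbf 1_{u'}}$ for every $u'\subset u$, and so with $D_{j,u}$. All these operators are orthogonal projections. Thus
$$\int w\nabla_uq_j=\sum_{u'\subset u}(-1)^{|u'|}\langle wg,P_{j-\mathbf 1_{u'}}g\rangle=\langle wg,D_{j,u}g\rangle=\int w\,(D_{j,u}g)^2.\qquad∎$$

### A.2 Proof of Proposition 3.3

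Write $v=(x,y)$ and $v'=(x',y')$, where $y$ now collects the inputs outside $X$. Then $g(x)=\int G(v)f_V(v)\,dy$. The marginal density $f$ is positive and analytic near $[0,1]^d$. Hence $f\in\mathcal M^1$, and $|f|_\delta<\infty$ for $\delta<1/2$. Assumption (A1) holds because the paths are bounded. The constants in the steps below are nonrandom.

**Step 1: some positive regularity.** By (F1), the bounded function
$$M(x,x')=E_\Pi[g(x)g(x')]=\iint\big(\Sigma(v,v')+G_0(v)G_0(v')\big)f_V(v)f_V(v')\,dy\,dy'$$
is power-constructible. By (F1) again, so is the bounded even function $s\mapsto E_\Pi\|g(\cdot+s\mathbf 1_k)-g\|_2^2$.

This function tends to $0$ at $0$, by continuity of translations in $L^2$ and dominated convergence. By (F2), it is $O(|s|^{3\delta})$ for some $\delta\in(0,1/2)$. Hence $E_\Pi|g|_\delta^2<\infty$, and (A2) holds almost surely.

Apply (8) at level $j_k-1$, in the direction $k\in u$ with the smallest $h_k$. This yields
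$$E_\Pi\|D_{j,u}g\|_2^2\le C[h]_u^{2\delta/d}\qquad(u\subset J),\tag{12}$$
the case $u=\emptyset$ being trivial. By Lemma 3.2 with $\beta=1$, we get $E_\Pi|\nabla e_j|\le C[h]^{2\delta/d}$. So we may take expectations term by term in (1), and $E_\Pi b(\varepsilon)\to0$.

**Step 2: the mean of the bias.** For a box $Q$ with nonempty interior, put
$$\Phi(Q)=\frac{\int_{Q\times Q}M}{|Q|\int_Qf}.$$
By (F1), the numerator is power-constructible in the endpoints of $Q$. The denominator is analytic in these endpoints near $[0,1]^{2d}$, and it is positive on the boxes considered. Its reciprocal is therefore globally subanalytic. So $\Phi$ is power-constructible, and it is bounded. If $Q_j(x)$ is the box of $\mathcal Q_j$ that contains $x$, then
$$E_\Pi e_j=\int\Phi(Q_j(x))\,dx.$$

Now average over $t$. Since $\lambda_k/h_k$ is an integer, $\lambda_kt_k$ is uniform modulo $h_k$. For fixed $x$, the lattice in direction $k$ thus has the law of $x_k+h_k(\tau_k+\mathbb Z)$, with $\tau$ uniform on $[0,1)^d$.

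The endpoints of $Q_j(x)$ in direction $k$ are among $0$, $1$ and $x_k+h_k(\tau_k+i)$ with $|i|\le4$. They are selected by finitely many polynomial inequalities. They are therefore semialgebraic functions of $(x,\tau,h)$. By (F1),
$$\int E_\Pi e_j\,dt=\overline e(h)$$
for one bounded power-constructible function $\overline e$ on $(0,1]^d$. Extend it by zero.

The map $(\lambda_k,j_k)\mapsto h_k$ is a bijection from $(1/2,1]\times\mathbb N$ onto $(0,1]$. It carries the product of $d\lambda_k/\lambda_k$ and counting measure to $dh_k/h_k$. Let $h^{(u)}$ be $h$ with its coordinates in $u$ doubled. Then
$$E_\Pi T(\varepsilon)=\frac1{(\log2)^d}\int_{h\in(0,1]^d,\ [h]\ge\varepsilon}\ \sum_{u\subset\{1,\dots,d\}}(-1)^{|u|}\,\overline e(h^{(u)})\,\frac{dh}{[h]} .$$
By (F1), $E_\Pi b(\varepsilon)=E_\Pi T-E_\Pi T(\varepsilon)$ is power-constructible. It tends to $0$ by Step 1, so (F2) gives
$$E_\Pi b(\varepsilon)=\sum_{i=1}^Ic_i\,\varepsilon^{\beta_i}\log^{k_i}\varepsilon+O(\varepsilon),\qquad\beta_i>0.\tag{13}$$

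**Step 3: decorrelation of fine scales.** Fix $j$ and $u\subset J$, and write $D=D_{j,u}$. Let $\kappa$ denote both the covariance kernel of $g$ and its integral operator. Then
$$\kappa(x,x')=\iint\widetilde\Sigma(v,v')\,dy\,dy',\qquad\widetilde\Sigma(v,v')=\Sigma(v,v')f_V(v)f_V(v').$$
The kernel $\widetilde\Sigma$ also satisfies (B3). We claim that
$$\big|(D\kappa(\cdot,x'))(x)\big|\le C\prod_{k\in u}\min\Big(1,\frac{h_k}{|x_k-x_k'|}\Big).\tag{14}$$

Let $u'=\{k\in u:|x_k-x_k'|>12h_k\}$. As in the proof of Lemma 3.2, the quantity to bound is an average of mixed increments of $\widetilde\Sigma(\cdot,v')$ in the directions $u$. Each is a signed sum of at most $2^d$ mixed increments in the directions $u'$.

Consider one of these. For $k\in u'$, the coordinate $v_k$ ranges over an interval of length at most $6h_k$, on which $|v_k-x_k'|\ge|x_k-x_k'|/2$. The other coordinates are fixed, and they differ from those of $v'$ outside a null set of the averaging variables. Write the increment as the integral of the mixed derivative. By (B3), it is at most $C\prod_{k\in u'}h_k/|x_k-x_k'|$. The factors in (14) with $k\in u\setminus u'$ are at least $1/12$, so the claim follows.

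The integral of the right side of (14) in either variable is at most $C\prod_{k\in u}h_k\log(2/h_k)$. Schur's test gives
$$\|D\kappa D\|_{\rm op}\le\|D\kappa\|_{\rm op}\le C\prod_{k\in u}h_k\log(2/h_k).\tag{15}$$

**Step 4: the fluctuation of the bias.** By (B2), $Dg=\overline Z+R\xi$, where $\overline Z=E_\Pi Dg$ and $R:\ell^2\to L^2$ is a Hilbert–Schmidt operator with $RR^*=D\kappa D$. With $w=w_{j,u}$,
$$\int w(Dg)^2=\langle w\overline Z,\overline Z\rangle+2\langle R^*w\overline Z,\xi\rangle+\langle\xi,R^*wR\,\xi\rangle.$$

For a finite symmetric matrix $B$, independence gives
$$\operatorname{Var}_\Pi\langle\xi,B\xi\rangle=2\sum_{i\ne i'}B_{ii'}^2+\sum_iB_{ii}^2(E_\Pi\xi_i^4-1)\le C\|B\|_{\rm HS}^2.$$
The inequality extends to $B=R^*wR$ by truncation and Fatou's lemma. Consequently,
$$\operatorname{Var}_\Pi\int w(Dg)^2\le C\|w\|_\infty^2\|R\|_{\rm op}^2\big(\|\overline Z\|_2^2+\|R\|_{\rm HS}^2\big)=C\|w\|_\infty^2\,\|D\kappa D\|_{\rm op}\,E_\Pi\|Dg\|_2^2 .$$
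By (3), (12) and (15), this is at most
$$C\,[h]_{J\setminus u}^2\,[h]_u^{1+2\delta/d}\prod_{k\in u}\log(2/h_k)\le C[h]^{1+\delta/d}.$$

Put $\eta=\delta/(4d)$. Summing over $u$ gives $E_\Pi|\nabla e_j-E_\Pi\nabla e_j|\le C[h]^{1/2+2\eta}$. The random variable
$$\Xi=\int\sum_j[h]^{-1/2-\eta}\,|\nabla e_j-E_\Pi\nabla e_j|\,d\theta$$
therefore has finite expectation, so it is finite almost surely. By (1), for all $\varepsilon$ simultaneously,
$$|b(\varepsilon)-E_\Pi b(\varepsilon)|\le\Xi\,\varepsilon^{1/2+\eta}.$$
Together with (13), this proves (4). ∎

### A.3 Proof of Lemma 3.4 and Theorem 4.1

*Proof of Lemma 3.4.* The weights sum to one, so subtracting $\tau$ from every $z_l$ leaves $\widehat a$ unchanged. We may assume $\tau=0$. Let $E=\max_k|(a\star z)_k|$. The criterion in (5) is at most $2E$ at $a$. Hence $|(\widehat a\star z)_k-\widehat T_n|\le2E$ for all $k\le L$. Now
$$\sum_{k=0}^La_k(\widehat a\star z)_k=\sum_{l=0}^L\widehat a_l(a\star z)_l .$$
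The left side is within $2LE$ of $\widehat T_n$. The right side is at most $LE$ in absolute value. ∎

*Proof of Theorem 4.1.* We begin with (iii). For large $n$, the vector $a^*$, padded with zeros, belongs to $\mathcal W_L$. Also $2^{2L}\varepsilon_n=n^{-1+o(1)}$. Apply Lemma 3.4 with $a=a^*$ and $\tau=T_n^*$, and then use (A3):
$$|\widehat T_n-T_n^*|\le CL\Big((2^L\varepsilon_n)^{1/2+\eta}+\sum_{l=0}^{2L}\big|z_l-T_n^*+b(2^l\varepsilon_n)\big|\Big).$$
By (2),
$$\sqrt n\,\mathbb E|\widehat T_n-T_n^*|\le n^{-\eta+o(1)}+n^{-\delta/(2d)+o(1)}+\frac{CL^2}{(\log n)^2}=O(1/\log n).$$
Only $d$ and the constants listed in (iii) enter this bound. Efficiency follows. The limit law follows from the central limit theorem for $T_n^*$.

For (i), use Proposition 3.3 and define $a^*$ by
$$\sum_la_l^*\,\zeta^l=\prod_{i=1}^I\Big(\frac{\zeta-2^{\beta_i}}{1-2^{\beta_i}}\Big)^{k_i+1}.$$
These weights sum to one. The sequence $l\mapsto(2^l\varepsilon)^{\beta_i}\log^{k_i}(2^l\varepsilon)$ equals $2^{l\beta_i}$ times a polynomial in $l$ of degree $k_i$. It is annihilated by $a^*$, because $2^{\beta_i}$ is a root of multiplicity at least $k_i+1$. Since $b$ is bounded, (4) implies (A3). There are finitely many groups of inputs, so one null set serves for all of them.

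For (ii), we may assume $\gamma\le\beta$. Then $g\in\mathcal M^\gamma$, and (A2) holds with $\delta=1/4$. By (3) and (10),
$$|\nabla e_j|\le C\sum_{u\subset J}[h]_{J\setminus u}^\beta[h]_u^{2\gamma}\le C[h]^{\min(\beta,2\gamma)}.\tag{16}$$
The exponent exceeds $1/2$. By (1) and (7), assumption (A3) holds with $r=0$.

It remains to check that $\mathcal C^\alpha\subset\mathcal M^{\alpha/d}$ for $0<\alpha\le d$. Let $q$ be the largest integer strictly below $\alpha$. Order the numbers $|x_k-y_k|$, $k\in u$, as $s_1\le\dots\le s_{|u|}\le1$. If $|u|\le q$, the mixed increment is $O(s_1\cdots s_{|u|})$. Otherwise, differentiate in the first $q$ directions and use Hölder continuity in the next one. The increment is then at most
$$Cs_1\cdots s_q\,s_{q+1}^{\alpha-q}\le C\prod_is_i^{\alpha/|u|}\le C\prod_is_i^{\alpha/d},$$
because the largest exponents on the left are attached to the smallest $s_i$. ∎

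### A.4 Proof of the remaining results

*Proof of Corollary 4.2.* We have $\mathbb P_nY^2-T_n^*=\mathbb P_n(Y-m(X))^2$. By (6),
$$\widehat S_n^U=1-\frac{\mathbb P_n(Y-m^U(V_U))^2}{\mathbb P_n(Y-\mathbb EY)^2}+o_{\mathbb P}(n^{-1/2})=S^U+\mathbb P_n\chi^U+o_{\mathbb P}(n^{-1/2}).$$
The variable $\chi^U$ is bounded and centered. It is the efficient influence function of $S^U$ [9, Section 2.4]. This gives efficiency and the joint limit law.

To estimate the covariance, replace $\mathbb EY$, $\operatorname{Var}(Y)$ and $S^U$ in $\chi^U$ by their estimates. Replace $m^U$ by the regressogram $\widehat m$ on $K=\lceil n^{1/(2d)}\rceil^d$ equal cubes, where $d=|U|$. Let $\overline m$ denote the population means on these cubes. Since $\widehat m$ is a least squares projection of rank at most $K$,
$$\mathbb E\,\mathbb P_n(\widehat m-m^U)^2\le P(\overline m-m^U)^2+CK/n\to0.$$
Both $Y$ and $\widehat m$ are bounded. The empirical second moments of the estimated $\chi^U$ are therefore consistent. ∎

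*Proof of Proposition 4.3.* We use the classical random sign construction, as in [5]. Fix $\gamma\in(\rho/2,1/4)$. Let $X$ be uniform and $Y\in\{-1,1\}$, and let $m$ range over the functions in $\mathcal M^\gamma$ with constant $1$. By (16) and (7), this class has the stated properties.

Put $\varphi(s)=\max(0,\min(s,1-s))$ and $K=\lceil n^{2/(1+4\gamma)}\rceil$. For $\sigma\in\{-1,1\}^K$, define
$$m_\sigma(x)=K^{-\gamma}\sum_{i=1}^K\sigma_i\,\varphi(Kx_1-i+1).$$
These functions belong to the class, and all give $T=\tau:=K^{-2\gamma}/12$. The function $m=0$ gives $T=0$.

Compare the uniform mixture over $\sigma$ of the laws of the sample with its law under $m=0$. With $\sigma'$ an independent copy of $\sigma$, their chi-square divergence satisfies
$$1+\chi^2=E_{\sigma,\sigma'}\Big(1+\frac\tau K\sum_i\sigma_i\sigma_i'\Big)^n\le\exp\Big(\frac{n^2\tau^2}{2K}\Big)\le e^{1/288}.$$
By Le Cam's lemma, the minimax risk is at least $c\tau$. This is of order $n^{-4\gamma/(1+4\gamma)}$, and $4\gamma/(1+4\gamma)<1/2$. ∎
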